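\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Rad}{\overline{\mathfrak{R}}_n}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\OVA}{\mathrm{OVA}}
\newcommand{\PC}{\mathrm{PC}}

\title{Near-Minimax Error Bounds for Candidate-Label Learning\\ at Every Level of the Best Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In candidate-label learning, each pattern comes with a random set of $N$ out of $K$ classes that contains the true class.
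Katsura and Uchida bounded the error of one-versus-all and pairwise classification in this model, which ranges from ordinary labels ($N=1$) to complementary labels ($N=K-1$).
We determine the minimax error of both losses, up to a logarithmic factor, jointly in $K$, $N$, the sample size $n$, the complexity of the model, and the best risk $\eta$ that the model attains.
Candidate labels multiply the required sample size by $N(K-1)/(K-N)$ when $\eta$ is constant, but only by $(K-1)/(K-N)$ when $\eta$ vanishes.
In between, the two losses behave differently: the pairwise error can decay as $n^{-1}$, stall, decay as $n^{-1/3}$, and finally decay as $n^{-1/2}$.
We construct estimators that attain these rates without knowing $\eta$, and we prove that minimizing the usual unbiased empirical risk does not attain them.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \textit{ordinary label} names the class of a pattern, whereas a \textit{complementary label} rules out one class \citep{ishida17}.
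Both are sets of \textit{candidate labels}, of sizes $N=1$ and $N=K-1$ respectively, where $K$ is the number of classes.
Larger sets are cheaper to collect and reveal less, so one would like to know how much accuracy they cost.

\citet{katsura20} studied this question for one-versus-all (OVA) and pairwise (PC) classification.
Put $\rho=(K-1)/(K-N)$, and divide the pairwise loss by $K-1$ so that the two losses have the same scale.
Up to absolute constants, their main theorem bounds the error of the minimizer of an unbiased empirical risk, with probability $1-\delta$, by
\begin{equation}\label{eq:old}
 \rho K L\,\mathfrak{R}_n(\G)+N\sqrt{\ln(2/\delta)/n}.
\end{equation}
Here $L$ is the Lipschitz constant of the binary loss and $\mathfrak{R}_n(\G)$ is the Rademacher complexity of the set $\G$ of discriminant functions.
This bound does not distinguish the two losses, and it does not improve when the model fits well.
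No lower bound accompanies it.

In this paper, we find the optimal bound for every value $\eta$ of the best risk in the model.
Let $d$ measure the complexity of $\G$, for instance $d=\ln|\G|$, and let $w\approx\rho Kd/n$.
Up to a logarithmic factor and truncation at one, the minimax errors are
\begin{align}
 \Psi_\OVA(\eta,w)&=\sqrt{\eta Nw}+w,\label{eq:psiova}\\
 \Psi_\PC(\eta,w)&=\min\Bigl\{\sqrt{\chi Nw},\ (\chi\eta Nw)^{1/3},\ K\eta\Bigr\}+w,\label{eq:psipc}
\end{align}
where
\[
 \mu=\frac{K-N-1}{K-2},\qquad \chi=\min\Bigl\{1,\frac{N\eta}{\mu}\Bigr\}\quad(\chi=1\text{ if }\mu=0).
\]
Even in the worst case $\eta=1$, the coefficient $\rho K$ in \eqref{eq:old} falls to $\sqrt{N\rho K}$ (Corollary~\ref{cor:rad}).
The main gain is at small $\eta$, because the term $w$ carries no extra factor $N$.
In particular, no single conversion rate between candidate labels and ordinary labels describes the problem.
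The gain requires new estimators: the unbiased risk minimizer can have constant error on a problem where ours have error $O(1/N)$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} recalls the model.
Section~\ref{sec:formulation} defines the estimators, and Section~\ref{sec:analysis} states the upper and lower bounds.
Section~\ref{sec:example} gives the example on which the unbiased risk minimizer fails, and Section~\ref{sec:conclusion} concludes.
The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textit{Complementary-label learning} with the two losses considered here was introduced by \citet{ishida17}.
Unbiased risk estimators were then obtained for arbitrary losses \citep{ishida19}, for several complementary labels \citep{cao20,feng20,katsura20}, and for random subset queries \citep{su26}.
The closest results to ours are \eqref{eq:old} and the bound of \citet{feng20} for general Lipschitz losses, whose coefficient of the Rademacher complexity is also at least of order $\rho K$.
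Neither depends on the best risk.
\citet{rooyen18} give upper and lower bounds for general known corruptions of the labels.
\citet{chou20} showed that unbiased estimators can have very noisy gradients and proposed trading bias for variance.
Our pairwise estimator makes such a trade at the level of the risk.

For \textit{partial labels}, \citet{liu14} proved a rate of order $1/n$, up to logarithms, for the zero-one loss when the model contains a perfect classifier.
\citet{hutton26} also treat this realizable case, with subsets chosen by the learner.
These results do not cover $\eta>0$ or the two losses above.

\textit{Optimistic rates}, of the form $\sqrt{\eta d/n}+d/n$, are known for ordinary labels: see \citet{srebro10} for smooth losses and \citet{li26} for the multiclass zero-one loss.
At $N=1$, both \eqref{eq:psiova} and \eqref{eq:psipc} have this form.
Equation \eqref{eq:psipc} shows that the form itself can fail for candidate labels.

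Several of our tools are borrowed.
Lemma~\ref{lem:relative} combines the covering argument of \citet{srebro10}, offset symmetrization \citep{liang15}, and the comparison of sampling with and without replacement of \citet{hoeffding63}.
Penalizing a proxy for the variance goes back at least to \citet{maurer09}.
Learning a short list of labels on part of the sample is used by \citet{brukhim22} and \citet{cohen25}, and a first stage that reduces variance is used for bandit feedback by \citet{erez24}.
Our pilot loss is a variant of the partial-label margin of \citet{nguyen08}.
The lower bound follows Assouad's method \citep{tsybakov09}.

\section{Background}\label{sec:background}

\subsection{Learning from Ordinary Labels}
Let $\Y=\{1,\dots,K\}$ with $K\ge3$, and let $(x,y)$ have distribution $P$.
A classifier is given by scores $g=(g_1,\dots,g_K)\in\G^K$.
Let $\ell:\mathbb{R}\to[0,1]$ be nonincreasing with $\ell(z)+\ell(-z)=1$, as are the sigmoid and ramp losses.
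Omitting the argument $x$, define
\[
 \Loss_\OVA(g,y)=\ell(g_y)+\frac1{K-1}\sum_{k\ne y}\ell(-g_k),\qquad
 \Loss_\PC(g,y)=\frac1{K-1}\sum_{k\ne y}\ell(g_y-g_k).
\]
\citet{katsura20} use $\ell-1/2$, which changes the risks only by constants.
For either loss, let $R(g)=\E\Loss(g,y)$, let $g^*$ minimize $R$ over $\G^K$, and define the error by $\err(g)=R(g)-R(g^*)$.
Taking equal scores shows that $R(g^*)\le1$.
If no minimizer exists, our upper bounds hold with any fixed $g^*$ of risk at most one.

\subsection{Learning from Candidate Labels}
Fix $1\le N\le K-1$.
Given $(x,y)$, the set $Y$ is uniform among the $N$-subsets of $\Y$ that contain $y$. Equivalently,
\begin{equation}\label{eq:model}
 P_N(Y\mid x)=\binom{K-1}{N-1}^{-1}\sum_{k\in Y}P(k\mid x).
\end{equation}
We draw $n\ge2$ independent triples $(x_i,y_i,Y_i)$, and the learner sees only $(x_i,Y_i)$.
A wrong label lies outside $Y$ with probability $1/\rho$. Hence, for every $v\in\mathbb{R}^K$,
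\begin{equation}\label{eq:Z}
 Z(v,Y)=\sum_k\bigl(1-\rho\ind{k\notin Y}\bigr)v_k
 \qquad\text{satisfies}\qquad \E[Z(v,Y)\mid y]=v_y .
\end{equation}
Let $\hat R(g)$ be the sample average of $Z(\Loss(g,\cdot),Y)$.
Up to normalization, this is the empirical risk whose minimizer satisfies \eqref{eq:old}.

\section{Formulation}\label{sec:formulation}

The variance of \eqref{eq:Z} can be of order $N\rho$, but it is much smaller when $v$ is constant outside a short list of labels.
Our estimators exploit this fact.
They use a sufficiently large absolute constant $C_0$ and the number $w$ specified in Section~\ref{sec:notation}.
Every minimization may be carried out to accuracy $1/n$.

\subsection{One-versus-All Classification}
We regard $\sum_k\ell(-g_k(x))$ as the number of labels that $g$ accepts at $x$, and penalize its excess over one.
The estimator $\hat g$ minimizes, over $\G^K$,
\begin{equation}\label{eq:ovaest}
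 \hat R(g)+C_0\sqrt{Nw\,\lambda(g)},\qquad
 \lambda(g)=\frac1{K-1}\Bigl(\frac1n\sum_{i,k}\ell(-g_k(x_i))-1\Bigr)_+ .
\end{equation}

\subsection{Pairwise Classification}\label{sec:pcest}
The pairwise loss depends on the entire ranking, so its loss vector is far from constant even for a perfect classifier.
We modify it in two ways.

\paragraph{Truncation.}
For $j<K$, let $\beta_k^j$ be the $j$th largest of the numbers $\ell(g_k-g_l)$, $l\ne k$, and put $\beta_k^K=0$. Define
\[
 v_k^j(g,x)=\max\bigl\{\Loss_\PC(g,k),\ 1-(1-2\beta_k^j)_+^2\bigr\},\qquad R_j(g)=\E\,v_y^j(g,x).
\]
Appendix~\ref{app:loss} shows that
\begin{equation}\label{eq:trunc}
 \#\{k:v_k^j<1\}\le j,\qquad R\le R_j\le 4KR/j,\qquad R_K=R .
\end{equation}

\paragraph{Filtering.}
This step is used only if $N\le K-2$. Put $J=\lceil K/(4N)\rceil$.
On the first $\lfloor n/2\rfloor$ observations, let $g^0$ minimize the average of the pilot loss
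\begin{equation}\label{eq:pilot}
 \ell\Bigl(\max_{k\in Y}g_k(x)-\bigl(\text{the $J$th largest of }g_l(x),\ l\notin Y\bigr)\Bigr).
\end{equation}
Let $A(x)$ consist of the $J$ labels with the highest scores under $g^0$, with ties broken by index.
For a fixed $J$-set $A$, put
\[
 c_0=\Pr(Y\cap A=\emptyset\mid y\notin A),\quad
 c_1=\Pr(|Y\cap A|=1\mid y\in A),\quad
 c_2=\Pr(|Y\cap A|=1\mid y\notin A).
\]
These numbers depend only on $K$ and $N$. Write $\rho_a=(K-a-1)/(K-a-N)$, so that $\rho_0=\rho$, and define
\begin{equation}\label{eq:ZA}
\begin{split}
 Z^A(v,Y)={}&\frac{\ind{|Y\cap A|=1}}{c_1}\sum_{k\in Y\cap A}v_k\\
 &+\frac{\ind{Y\cap A=\emptyset}}{c_0}
 \Bigl(\sum_{k\notin A}\bigl(1-\rho_J\ind{k\notin Y}\bigr)v_k-\frac{c_2}{c_1J}\sum_{k\in A}v_k\Bigr).
\end{split}
\end{equation}
This is again unbiased for $v_y$.
If $y\in A$, only the first line contributes, and its mean is $v_y$.
If $y\notin A$, the means of the first and last terms cancel, and \eqref{eq:Z} applies within $\Y\setminus A$.
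The noisy sum over $k\notin A$ now appears only when the pilot list misses the true label.

\paragraph{Selection.}
Let $\hat R_j^{\,0}(g)$ be the sample average of $Z(v^j(g,x),Y)$.
Let $\hat R_j^{\,1}(g)$ and $\hat\epsilon$ be the averages of $Z^{A(x)}(v^j(g,x),Y)$ and $\ind{Y\cap A(x)=\emptyset}/c_0$ over the last $\lceil n/2\rceil$ observations. Put
\[
 p_j^0=C_0\sqrt{\frac{Nw(j-1)}{K}},\qquad
 p_j^1=C_0\Bigl(\sqrt{\hat\epsilon\,w\Bigl(1+\frac{Nj}{\mu K}\Bigr)}+\frac w\mu\Bigr).
\]
We obtain $\hat g$ by minimizing $\hat R_j^{\,b}(g)+p_j^b$ over $g\in\G^K$, $1\le j\le K$ and $b\in\{0,1\}$.
If $N=K-1$, only $b=0$ is used.

\section{Statistical Analysis}\label{sec:analysis}

\subsection{Notations}\label{sec:notation}
The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.
Suprema and minimizers are assumed measurable.
Let
\[
 \omega(t)=\sup_{|z-z'|\le t}\bigl|\sqrt{\ell(z)}-\sqrt{\ell(z')}\bigr|.
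\]
This function is nondecreasing, subadditive, and at most one.
Let $\mathcal N(\gamma)$ be the largest $\gamma$-covering number of $\G$, over all $x_1,\dots,x_{2n}$, in the pseudometric $\max_i\omega(|f(x_i)-f'(x_i)|)$.
Let $d$ be any known number such that
\begin{equation}\label{eq:d}
 \sqrt d\ \ge\ \inf_{\alpha>0}\Bigl\{\alpha\sqrt n+\int_\alpha^\infty\sqrt{\ln\mathcal N(\gamma)}\,d\gamma\Bigr\}.
\end{equation}
For finite $\G$ one may take $d=\ln|\G|$, whatever $\ell$ is. For $\delta\in(0,1)$, set
\[
 D=Kd+\ln\frac{K\ln(en)}{\delta},\qquad w=\frac{\rho D}{n}.
\]
Consider functions $F_g(z)\in[0,1]$, indexed by $g\in\G^K$, whose argument $z$ includes a pattern $x$.
We call this family \textit{regular} if
\begin{equation}\label{eq:regular}
 \Bigl|\sqrt{F_g(z)}-\sqrt{F_{g'}(z)}\Bigr|\le6\max_k\omega\bigl(|g_k(x)-g'_k(x)|\bigr)
 \qquad\text{for all }g,g',z.
\end{equation}

\subsection{Evaluation of Error Bound}
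The upper bound rests on two lemmas.

\begin{lemma}\label{lem:relative}
Let $F_g$ be regular, let $m\le n$, and consider either of the following sums.
\begin{enumerate}
\item[(a)] $S_g=\sum_{i\le m}F_g(z_i)$, where the $z_i$ are independent.
\item[(b)] $S_g=\sum_{i\le m}\sum_{k\in B_i}F_g(x_i,k)$, where the $x_i$ are fixed, the $B_i$ are independent, and each $B_i$ is a uniform subset, of prescribed size, of its own prescribed set of labels.
\end{enumerate}
With probability at least $1-\delta/(7K)$, every $g$ satisfies $|\sqrt{S_g}-\sqrt{\E S_g}|\lesssim\sqrt D$, and hence $|S_g-\E S_g|\lesssim\sqrt{D\,\E S_g}+D$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Fix $m\le n$ triples $(x_i,y_i,A_i)$ with $|A_i|=a<K-N$ and $y_i\notin A_i$.
Let the $Y_i$ be independent and uniform among the $N$-subsets of $\Y\setminus A_i$ that contain $y_i$.
Let $F_g(x,k)$ be regular and put $Q_g=\sum_i\sum_{k\ne y_i}F_g(x_i,k)$.
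With probability at least $1-\delta/(7K)$, every $g$ satisfies
\[
 \Bigl|\sum_{i}\sum_{k\notin A_i\cup\{y_i\}}\bigl(1-\rho_a\ind{k\notin Y_i}\bigr)F_g(x_i,k)\Bigr|
 \lesssim\sqrt{(\rho_a-1)DQ_g}+\rho_aD .
\]
\end{lemma}

A single observation can contribute a quantity of order $N$ to this sum.
Nevertheless the last term is $\rho_aD$ and not $ND$, because the proof treats each label of a candidate set as a separate draw.

\begin{theorem}\label{thm:upper}
Let $P$ be any distribution and let $R(g^*)\le\eta\le1$.
The estimators of Section~\ref{sec:formulation}, which do not use $\eta$, each satisfy with probability at least $1-\delta$
\begin{align*}
 \err(\hat g)&\lesssim\Psi_\OVA(\eta,w)+\frac{N\ln(2/\delta)}n&&\text{for one-versus-all classification},\\
 \err(\hat g)&\lesssim\Psi_\PC(\eta,w)&&\text{for pairwise classification}.
\end{align*}
\end{theorem}

To compare this with \eqref{eq:old}, let
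$\Rad=\sup_{x_1,\dots,x_n}\E_\sigma\sup_{f\in\G}\frac1n\sum_i\sigma_if(x_i)$
be the worst-case Rademacher complexity, where the $\sigma_i$ are independent uniform signs.

\begin{corollary}\label{cor:rad}
\begin{enumerate}
\item[(i)] If $\ell$ is $L$-Lipschitz, run either estimator with $(1+2\ell)/4$ in place of $\ell$. With probability at least $1-\delta$, its error for the original loss satisfies
\[
 \err(\hat g)\lesssim\sqrt{N\rho K}\,L\Rad\ln^2(en)+\sqrt{\frac{N\rho}{n}\ln\frac{K\ln(en)}\delta}.
\]
\item[(ii)] If $\sqrt\ell$ is $L$-Lipschitz, Theorem~\ref{thm:upper} holds with $d=CnL^2\Rad^{\,2}\ln^4(en)$. For the sigmoid loss one may take $L=1/2$.
\item[(iii)] If $\ell$ is $L$-Lipschitz and $\G$ has pseudo-dimension $q\ge1$ and values in $[-B,B]$, Theorem~\ref{thm:upper} holds with $d=Cq\ln(en(1+LB))$.
\end{enumerate}
\end{corollary}

Part (i) covers all the losses allowed by \citet{katsura20}.
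It divides the leading coefficient of \eqref{eq:old} by about $K/\sqrt{N(K-N)}$, which is of order $\sqrt K$ for both ordinary and complementary labels.
For the sigmoid loss, part (ii) replaces $\rho K\,\mathfrak R_n(\G)$ in the one-versus-all bound by $\sqrt{\eta N\rho K}\,\Rad+\rho K\,\Rad^{\,2}$, up to logarithms.

These statements involve logarithms and the worst-case complexity, but a bound such as \eqref{eq:old} need not be given up.
Suppose that $\sup_g|\hat R(g)-R(g)|\le\varepsilon$ for a known $\varepsilon$, and restrict the final minimization to $\{g:\hat R(g)\le\inf\hat R+2\varepsilon\}$.
This set contains $g^*$, which is all that the proof of Theorem~\ref{thm:upper} requires, and its members have error at most $4\varepsilon$.

\subsection{Optimality of Error Bound}

\begin{theorem}\label{thm:lower}
Assume that $\inf_z\ell(z)=0$, and fix either loss with the corresponding $\Psi$.
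Let $K\ge3$, $1\le N<K$, $n\ge1$ and $d_0\ge1$ be integers, let $0<\eta\le1$, and put $w_0=\rho Kd_0/n$.
There are a finite pattern space and a set $\G$ with $|\G|\le K^{d_0+1}$ for which the following holds.
For every learner, possibly randomized and with output $\tilde g$ not restricted to $\G^K$, some distribution satisfies $R(g^*)\le\eta$ and
\[
 \Pr\bigl(\err(\tilde g)\ge c\min\{1,\Psi(\eta,w_0)\}\bigr)\ge1/32 .
\]
\end{theorem}

For every $\G$ of this size we may take $d=2d_0\ln K$.
At constant confidence, Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore agree within a factor $C\ln(K\ln(en))$, for all values of the parameters.

As an illustration, take one complementary label, so that $\chi=1$, and let $\eta<1/K$.
As $n$ grows, the pairwise error passes through four regimes:
\[
 \Psi_\PC(\eta,w)\asymp
 \begin{cases}
 w, & K\eta\le w,\\
 K\eta, & (K\eta)^2\le w\le K\eta,\\
 (K\eta w)^{1/3}, & \eta^2/K\le w\le (K\eta)^2,\\
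 \sqrt{Kw}, & w\le\eta^2/K .
 \end{cases}
\]
In the last regime, a small best risk does not help pairwise classification, whereas it reduces the one-versus-all error by the factor $\sqrt\eta$.

\section{Example}\label{sec:example}
The following example shows that Theorem~\ref{thm:upper} is false for the minimizer of $\hat R$.

\begin{proposition}\label{prop:erm}
Let $\ell(z)=\min\{1,(1-z)_+/2\}$, let $\G$ consist of the constants $\pm1$, let $y=1$ almost surely, and let $n=\lceil\rho KN\rceil$.
For either loss, all sufficiently large $N$ and all $K>N$, the minimizer of $\hat R$ has error at least $1/20$ with probability at least $1/20$.
For each fixed $\delta$, the estimators of Section~\ref{sec:formulation} have error $O(1/N)$ with probability at least $1-\delta$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
We determined the minimax error of one-versus-all and pairwise classification from candidate labels at every level of the best risk, up to a factor $\ln(K\ln(en))$.
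The cost of candidate labels depends on that level, and it does so differently for the two losses.

The logarithmic gap remains open.
Our estimators also need an upper bound on the complexity, and, like the minimizer of $\hat R$, they are defined by nonconvex problems; we make no claim about computation.
The analysis relies on the uniform model \eqref{eq:model}, and biased annotators are left for future work.

\appendix

\section{Proofs of Loss Function Properties}\label{app:loss}
We first prove \eqref{eq:trunc}.
If $j<K$ and $v_k^j<1$, then $\beta_k^j<1/2$, so fewer than $j$ other labels have a score of at least $g_k$.
Applying this to the lowest-scoring such $k$ proves the first claim.
The second follows from $1-(1-2\beta)_+^2\le4\beta$ and $j\beta_k^j\le(K-1)\Loss_\PC(g,k)$.
The third follows from $\beta_k^K=0$.

Next we check regularity.
The families $\ell(\pm g_k)$ satisfy \eqref{eq:regular} with constant $1$ in place of $6$.
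Order statistics are $1$-Lipschitz in the maximum norm and $\omega$ is subadditive, so $\ell(g_k-g_l)$ and the pilot loss \eqref{eq:pilot} satisfy it with constant $2$.
Taking an order statistic of several families preserves the constant.
By the Euclidean triangle inequality, so does taking a combination with nonnegative weights that depend only on $z$ and sum to at most one.
Thus $\Loss_\OVA/2$, $\Loss_\PC$, $\beta_k^j$ and $1-\Loss_\PC(g,k)=\sum_{l\ne k}\ell(g_l-g_k)/(K-1)$ have constant $2$.
Finally, the functions $t\mapsto(1-2t^2)_+$ and $t\mapsto(1-(1-2t^2)_+^2)^{1/2}$ are $3$-Lipschitz on $[0,1]$.
Hence both $v_k^j$ and $1-v_k^j$ are regular. \qed

\section{Proof of Lemma~\ref{lem:relative}}
We use two standard facts.
Let $\mathcal T\subset\mathbb{R}^{m'}$ have Euclidean covering numbers $\mathcal M(u)$, suppose that $\|t\|^2\le r$ on $\mathcal T$, and put $X=\sup_{t\in\mathcal T}|\sum_i\sigma_it_i|$. For all $u_0,\xi>0$,
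\begin{equation}\label{eq:facts}
 \E X\lesssim\sqrt r+u_0\sqrt{m'}+\int_{u_0}^\infty\sqrt{\ln\mathcal M(u)}\,du,
 \qquad \E e^{\xi X}\le e^{\xi\E X+C\xi^2r}.
\end{equation}
These are the truncated Dudley bound \citep[Appendix~A]{srebro10} and the concentration of convex Lipschitz functions of independent signs \citep[Chapter~6]{boucheron13}.

For $0<\theta\le1$, put $W_\theta=\sup_g\{|S_g-\E S_g|-\theta(S_g+\E S_g)\}$. We claim that
\begin{equation}\label{eq:mgf}
 \E e^{c\theta W_\theta}\le e^{C(Kd+1)} .
\end{equation}

In case (b), draw $|B_i|$ labels uniformly with replacement from the prescribed set, and enlarge the set of distinct values uniformly at random to size $|B_i|$.
By symmetry, the resulting set has the law of $B_i$, and given this set each of its members is drawn once in expectation.
The variable $e^{c\theta W_\theta}$ is a convex function of the multiplicities of the pairs $(i,k)$.
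By Jensen's inequality, it suffices to prove \eqref{eq:mgf} for the draws with replacement.
In both cases, then, $S_g=\sum_{i\le m'}F_g(z_i)$ with $m'\le nK$ independent terms.
The $z_i$ and independent copies $z_i'$ together involve at most $2n$ patterns.

Let $t_g=(F_g(z_i)-F_g(z_i'))_i$ and $T_g=\sum_i(F_g(z_i)+F_g(z_i'))$.
Jensen's inequality and random exchanges of $z_i$ with $z_i'$ give
\[
 \E e^{c\theta W_\theta}\le\E\exp\Bigl(c\theta\sup_g\{|\langle\sigma,t_g\rangle|-\theta T_g\}\Bigr).
\]
Condition on both samples. For $l\ge1$, consider the shell $(l-1)/\theta^2\le T_g<r:=l/\theta^2$, on which $\|t_g\|^2\le r$.
A $\gamma$-cover of $\G$ divides $\G^K$ into at most $\mathcal N(\gamma)^K$ cells.
If $g,g'$ lie in the same cell, then $|F_g-F_{g'}|\le12\gamma(\sqrt{F_g}+\sqrt{F_{g'}})$ at every sample point.
If both also lie in the shell, this gives $\|t_g-t_{g'}\|\le34\gamma\sqrt r$.
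By \eqref{eq:facts}, \eqref{eq:d} and $m'\le nK$, the supremum $X$ over the shell has $\E X\lesssim\sqrt{r(Kd+1)}$.
The second part of \eqref{eq:facts}, with $\xi=c\theta$, now yields
\[
 \E e^{c\theta W_\theta}\le\sum_{l\ge1}\exp\bigl(cC\sqrt{l(Kd+1)}+Cc^2l-c(l-1)\bigr).
\]
Use $C\sqrt{l(Kd+1)}\le l/4+C^2(Kd+1)$ and take $c=1/(4C)$ to obtain \eqref{eq:mgf}.

Apply Markov's inequality for $\theta=2^{-i}$, $0\le i\le\lceil\log_2(nK)\rceil$.
With probability at least $1-\delta/(7K)$, we have $W_\theta\lesssim D/\theta$ for all these $\theta$.
If $S_g+\E S_g\le D$, the lemma is immediate.
Otherwise, since $S_g+\E S_g\le2nK$, we may choose $\theta$ within a factor two of $\sqrt{D/(S_g+\E S_g)}$.
This gives $|S_g-\E S_g|\lesssim\sqrt{D(S_g+\E S_g)}$, and we divide by $\sqrt{S_g}+\sqrt{\E S_g}$. \qed

\section{Proof of Lemma~\ref{lem:noise}}
A label outside $A_i\cup\{y_i\}$ is absent from $Y_i$ with probability $1/\rho_a$.
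If $\rho_a\ge2$, take $B_i=\Y\setminus(A_i\cup Y_i)$, so that $\E S_g\le Q_g/\rho_a$.
If $\rho_a<2$, take $B_i=Y_i\setminus\{y_i\}$, so that $\E S_g\le(1-1/\rho_a)Q_g$.
In either case the quantity to be bounded equals $\rho_a|S_g-\E S_g|$, and $\rho_a^2\,\E S_g\le2(\rho_a-1)Q_g$.
Lemma~\ref{lem:relative}(b) completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}
For each $i$, the weights $1-\rho_a\ind{k\notin Y_i}$ in Lemma~\ref{lem:noise} sum to zero over $k\notin A_i\cup\{y_i\}$.
Terms of a loss vector that do not depend on $k$ therefore drop out of that sum.

We also use the following selection rule.
Suppose that every member of a collection has a target $T\ge0$, an estimate $\hat T$ and a penalty $p\ge0$ with
\begin{equation}\label{eq:conf}
 |\hat T-T|\le p+C(\sqrt{wT}+w).
\end{equation}
If $T'$ is the target of a minimizer of $\hat T+p$, then for every member
\begin{equation}\label{eq:select}
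 T'-T\lesssim p+\sqrt{wT}+w.
\end{equation}
Indeed, since $1/n\le w$, we have $T'\le B+C\sqrt{wT'}$ with $B=T+2p+C\sqrt{wT}+(2C+1)w$.
Hence $T'\le B+C\sqrt{wB}+C^2w$, and $\sqrt{wB}\le\sqrt{wT}+w+(B-T)$.

\subsection{One-versus-All Classification}
Put $h_k=\ell(-g_k)$, so that
\begin{equation}\label{eq:ovalinear}
 \Loss_\OVA(g,k)=1+\frac1{K-1}\sum_lh_l-\frac K{K-1}h_k.
\end{equation}
Let $\bar R(g)$ be the average loss on the unobserved pairs $(x_i,y_i)$.
Lemma~\ref{lem:relative}(a) gives $|\bar R-R|\lesssim\sqrt{wR}+w$.

Condition on these pairs.
By \eqref{eq:ovalinear}, $n(\hat R-\bar R)$ is $-K/(K-1)$ times the sum in Lemma~\ref{lem:noise}, with $a=0$ and $F_g(x,k)=h_k(x)$.
Since $\sum_{k\ne y}h_k=(\sum_kh_k-1)+\ell(g_y)$, we have $Q_g/n\le(K-1)\lambda(g)+\bar R(g)$.
Moreover,
\begin{equation}\label{eq:rho}
 (\rho-1)\frac Dn=\frac{N-1}{K-1}\,w\le\frac NK\,w .
\end{equation}
Combining these bounds gives, for all $g$,
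\[
 |\hat R(g)-R(g)|\lesssim\sqrt{Nw\,\lambda(g)}+\sqrt{wR(g)}+w.
\]
So \eqref{eq:conf} holds for the penalty in \eqref{eq:ovaest} when $C_0$ is large, and
$\err(\hat g)\lesssim\sqrt{Nw\,\lambda(g^*)}+\sqrt{w\eta}+w$.

Because $\sum_kh_k-1\le\sum_{k\ne y}h_k$, we have $\lambda(g^*)\le\bar R(g^*)$.
Bernstein's inequality for the single function $g^*$ gives $\bar R(g^*)\lesssim\eta+\ln(2/\delta)/n$ with probability at least $1-\delta/2$.
The claim follows from $\sqrt{Nw\ln(2/\delta)/n}\le w+N\ln(2/\delta)/n$.
The three failure probabilities sum to less than $\delta$. \qed

\subsection{Pairwise Classification}
We apply the two lemmas at most $6K+2\le7K$ times, so the bounds below hold together with probability at least $1-\delta$.
Put $\zeta=N\eta$.

\paragraph{Step 1: the unfiltered estimates.}
Let $\bar R_j$ be the average of $v_{y_i}^j(g,x_i)$.
Lemma~\ref{lem:relative}(a) gives $|\bar R_j-R_j|\lesssim\sqrt{wR_j}+w$.
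Apply Lemma~\ref{lem:noise} with $a=0$ and $F_g(x,k)=1-v_k^j$.
By \eqref{eq:trunc}, $Q_g/n\le j-1+\bar R_j$. With \eqref{eq:rho}, we obtain
\[
 |\hat R_j^{\,0}-R_j|\lesssim\sqrt{Nw(j-1)/K}+\sqrt{wR_j}+w .
\]
Thus \eqref{eq:conf} holds with the penalty $p_j^0$.

\paragraph{Step 2: the pilot list.}
In this step and the next, $N\le K-2$.
If $J=1$, then $c_0=1/\rho$, $c_1=1$ and $\rho_J=1/\mu$.
If $J\ge2$, then $N<K/4$ and $J\le K/(2N)$, so $\rho_J\le2$, and a union bound gives $c_0,c_1\ge1-JN/K\ge1/2$.
In both cases $J<K-N$, $J\le K/2$, and
\begin{equation}\label{eq:consts}
 c_0\ge\frac1{2\rho},\qquad c_1\ge\frac12,\qquad \rho_J\le\frac2\mu,\qquad
 \rho_J-1=\rho_J\frac{N-1}{K-J-1}\le\frac{4N}{\mu K}.
\end{equation}

Let $F_g$ be the pilot loss and let $\epsilon=\Pr(y\notin A(x))$, conditionally on the first part of the sample.
As $y\in Y$, we have $F_g\le J^{-1}\sum_{l\notin Y}\ell(g_y-g_l)$. Hence
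\[
 \E F_{g^*}\le\frac{(K-1)\eta}{\rho J}\le\frac{4\zeta}\rho .
\]
On the other hand, $F_{g^0}\ge1/2$ whenever $Y\cap A(x)=\emptyset$, so $\E F_{g^0}\ge c_0\epsilon/2$.
Lemma~\ref{lem:relative}(a) and the choice of $g^0$ give $\E F_{g^0}\lesssim\E F_{g^*}+D/n$.
Therefore $\epsilon\lesssim\zeta+w$.

Now condition on the first part of the sample.
Lemma~\ref{lem:relative}(a), applied to $\ind{Y\cap A(x)=\emptyset}$, gives $|\sqrt{\hat\epsilon}-\sqrt\epsilon|\lesssim\sqrt w$. Consequently
\begin{equation}\label{eq:eps}
 \epsilon\lesssim\hat\epsilon+w,\qquad\hat\epsilon\lesssim\zeta+w .
\end{equation}

\paragraph{Step 3: the filtered estimates.}
Write $v=v^j$, $A=A(x)$ and $E=\ind{Y\cap A=\emptyset}$.
Then $Z^A=Z_1-Z_2+Z_3-Z_4$, where $Z_1$ is the first line of \eqref{eq:ZA} and
\[
 Z_2=\frac{Ec_2}{c_0c_1J}\sum_{k\in A}v_k,\qquad Z_3=\frac{E}{c_0}v_y,\qquad
 Z_4=\frac E{c_0}\sum_{k\notin A\cup\{y\}}\bigl(1-\rho_J\ind{k\notin Y}\bigr)(1-v_k).
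\]
We have $\E Z_4=0$, $\E Z_2\le2\epsilon$ and $\E Z_3\le\epsilon$. Unbiasedness then gives $\E Z_1\le R_j+2\epsilon$.
By \eqref{eq:consts} and Appendix~\ref{app:loss}, each of $Z_1,Z_2,Z_3$ is $4\rho$ times a regular family of functions of $(x,y,Y)$.
By Lemma~\ref{lem:relative}(a), their averages are within $C(\sqrt{w(R_j+\epsilon)}+w)$ of their means.

For $Z_4$, condition also on the $(x_i,y_i,E_i)$.
There are $m=\lceil n/2\rceil c_0\hat\epsilon$ indices with $E_i=1$, and their candidate sets are distributed as in Lemma~\ref{lem:noise} with $a=J$.
Since $Q_g\le mj$, the absolute value of the average of $Z_4$ is at most
\[
 \frac{C}{nc_0}\Bigl(\sqrt{\frac{N}{\mu K}Dmj}+\frac D\mu\Bigr)
 \lesssim\sqrt{\frac{\hat\epsilon\,wNj}{\mu K}}+\frac w\mu .
\]
Together with \eqref{eq:eps}, this proves \eqref{eq:conf} for $\hat R_j^{\,1}$ with the penalty $p_j^1$.

\paragraph{Step 4: the choice of $j$.}
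By \eqref{eq:select} and \eqref{eq:trunc}, every available pair $(j,b)$ satisfies
\begin{equation}\label{eq:oracle}
 \err(\hat g)\lesssim\ind{j<K}\frac{K\eta}j+p_j^b+\sqrt{\eta w}+w .
\end{equation}
The pair $(1,0)$ gives $\err(\hat g)\lesssim K\eta+w$, which settles $\eta=0$.
Let $\eta>0$, and put $M(V)=\min\{\sqrt V,(\eta V)^{1/3},K\eta\}$. For every $V>0$,
\begin{equation}\label{eq:M}
 \min_{1\le j\le K}\Bigl\{\ind{j<K}\frac{K\eta}j+\sqrt{\frac{V(j-1)}K}\Bigr\}\le2M(V).
\end{equation}
To see this, take $j=K$ for the first term of $M$ and $j=1$ for the third.
If the second term is smaller than the first, then $\eta^2<V$, and we take $j=\lceil K(\eta^2/V)^{1/3}\rceil$.

Now set $V=\chi Nw$, so that $\Psi_\PC=M(V)+w$.
Since $\chi\ge\eta$, we have $V\ge\eta w$. Hence $\sqrt{\eta w}\le M(V)$ if $w\le\eta$, and $\sqrt{\eta w}\le\Psi_\PC$ in all cases.
If $\chi=1$, the theorem follows from \eqref{eq:oracle} and \eqref{eq:M} with $b=0$.

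Otherwise $\mu>0$ and $\chi=\zeta/\mu$. Put $u=w/\mu\ge w$.
Then $V=N\zeta u$ and $\eta V=\zeta^2u$, so $M(V)\ge\min\{\sqrt{\zeta u},\zeta\}$.

If $u\le\zeta$, then $\hat\epsilon\lesssim\zeta$ by \eqref{eq:eps}, and
\[
 p_j^1\lesssim\sqrt{V(j-1)/K}+\sqrt{\zeta u}\le\sqrt{V(j-1)/K}+M(V).
\]
We conclude from \eqref{eq:oracle} and \eqref{eq:M} with $b=1$.

If $u>\zeta$, it suffices to show that $\err(\hat g)\lesssim\zeta+w$.
For $N\ge K/4$, the pair $(1,0)$ gives this.
For $N<K/4$, we have $\mu\ge3/4$. Take $b=1$ and $j=\lceil K/N\rceil$.
Then $K\eta/j\le\zeta$ and $p_j^1\lesssim\sqrt{(\zeta+w)w}+w\lesssim\zeta+w$. \qed

\section{Proof of Corollary~\ref{cor:rad}}
We use the following consequences of \citet[Theorems~12.2 and~12.8]{anthony99}.
Let a class take values in an interval of length $B'$, and let $0<\varepsilon\le B'$.
The logarithm of its $\varepsilon$-covering number in the maximum norm on $m$ points is at most $Cq\ln(emB'/\varepsilon)$ if its pseudo-dimension is $q\ge1$.
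It is also at most $Cq'\ln^2(emB'/\varepsilon)$ if its fat-shattering dimension at margin $\varepsilon/4$ is $q'\le m$.
(When $q'=0$, one ball suffices.)

For (ii), we argue as in \citet{srebro10}.
Suppose that $q'$ points, $1\le q'\le n$, are shattered at margin $\varepsilon$.
Repeating each of them at least $n/(2q')$ times and applying Khintchine's inequality gives $\Rad\ge(\varepsilon/2)\sqrt{q'/n}$.
So at any margin $\varepsilon>2\Rad$, the fat-shattering dimension is at most $4n\Rad^{\,2}/\varepsilon^2<n$.
The case $q'=1$ shows that, after subtracting a fixed function, $\G$ takes values in an interval of length $B'=4\sqrt n\,\Rad$.
Since $\omega(t)\le Lt$, we obtain
\[
 \ln\mathcal N(\gamma)\lesssim nL^2\Rad^{\,2}\gamma^{-2}\ln^2(en)\quad\text{for }\gamma\ge9L\Rad,
\]
and $\mathcal N(\gamma)=1$ for $\gamma\ge LB'$. Take $\alpha=9L\Rad$ in \eqref{eq:d}.

For (iii), use $\omega(t)\le\sqrt{Lt}$, take $\alpha=n^{-1/2}$, and cover $\G$ at scale $1/(Ln)$.

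For (i), the function $(1+2\ell)/4$ satisfies the assumptions of Section~\ref{sec:background}, its square root is $(L/2)$-Lipschitz, and it halves all errors.
Apply (ii) with $\eta=1$.
Errors are at most $2$, so we may assume that $Nw\le1$. Both bounds of Theorem~\ref{thm:upper} are then at most $C\sqrt{Nw}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Write $p_k=P(k\mid x)$ and $p(T)=\sum_{k\in T}p_k$. Let $R_{\mathrm B}$ be the infimum of the risk over all scores.
At a given $x$, the conditional risk exceeds its infimum by
\begin{align}
 &\frac K{K-1}\sum_k\Bigl[(p_k-\tfrac1K)_+\,\ell(g_k)+(\tfrac1K-p_k)_+\,\ell(-g_k)\Bigr]&&(\OVA),\label{eq:exova}\\
 &\frac1{K-1}\sum_{k,l}(p_k-p_l)_+\,\ell(g_k-g_l)&&(\PC).\label{eq:expc}
\end{align}
These formulas follow from $\ell(z)+\ell(-z)=1$, and both expressions tend to zero for $g_k=B(p_k-1/K)$ as $B\to\infty$.

\subsection{A Family of Distributions}
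Fix integers $s\ge1$ and $r\ge2$ with $K/3\le sr\le K$.
Let $U$ consist of the last $sr$ labels, divided into $s$ blocks of size $r$.
Fix $\pi,\gamma\in(0,1]$ and a probability vector $\nu$ that is constant on $U$.
For OVA, we always take $\nu$ uniform and $r=\lfloor K/s\rfloor$.

The pattern space has one point of mass $1-\pi$ whose label is always $1$, and $d_0$ groups of $r$ \textit{informative} points, each point having mass $\pi/(rd_0)$.
A parameter $\theta$ specifies, for every group and every block, a bijection between the points of the group and the labels of the block.
Let $H=H_\theta(x)$ be the set of $s$ labels matched to an informative point $x$, and put
\[
 p_k=(1-\gamma)\nu_k+\frac\gamma s\,\ind{k\in H}.
\]
Let $\G$ consist of the functions $x\mapsto B(P_\theta(k\mid x)-1/K)$ for all $k$ and $\theta$.
Such a function is determined by $k$ and by one point in each group, so $|\G|\le Kr^{d_0}\le K^{d_0+1}$.
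Choose $B$ so large that $R(g^*)\le R_{\mathrm B}+\min\{\eta/2,\pi\gamma/96\}$ for every $\theta$.

Let $I$ be the maximum of $\E_T[1/p(T\cup\{a\})]$ over all $\theta$, informative points $x$, labels $a\in H$, and labels $b\ne a$ in the block of $a$.
Here $T$ is a uniform $(N-1)$-subset of $\Y\setminus\{a,b\}$.
We claim that if
\begin{equation}\label{eq:cond}
 R_{\mathrm B}\le\eta/2\ \text{ for all }\theta,\qquad \pi\gamma^2I\le sw_0/768,
\end{equation}
then every learner has, for some $\theta$, error at least $\pi\gamma/96$ with probability at least $1/32$.
The first condition also ensures that $R(g^*)\le\eta$.

To prove the claim, exchange $a$ and $b$ in one bijection.
This changes $p$ at two points, and at those points it affects only the candidate sets that contain exactly one of $a$ and $b$.
We use \eqref{eq:model}, the inequality $(\sqrt u-\sqrt v)^2\le(u-v)^2/\max\{u,v\}$, and the identity $\binom{K-2}{N-1}/\binom{K-1}{N-1}=1/\rho$.
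They show that at either point the two laws of $Y$ satisfy
\[
 \sum_Y\Bigl(\sqrt{P_N(Y\mid x)}-\sqrt{P_N'(Y\mid x)}\Bigr)^2\le\frac{2\gamma^2I}{s^2\rho}.
\]
The squared Hellinger distance is subadditive over independent observations and bounds the squared total variation distance.
The laws of the two samples therefore satisfy
\[
 \mathrm{TV}^2\le n\cdot\frac{2\pi}{rd_0}\cdot\frac{2\gamma^2I}{s^2\rho}\le\frac{12\pi\gamma^2I}{sw_0}\le\frac1{64}.
\]

Draw $\theta$ uniformly and fix an informative point $x$.
The exchange is a bijection from $\{\theta:a\in H\}$ to $\{\theta:b\in H\}$.
Thus every statistic $h_a\in[0,1]$ satisfies $\E[h_a\mid a\in H]\le\E[h_a\mid b\in H]+1/8$.
Averaging over all $b$ in the block gives $\E[h_a\mid a\in H]\le\E h_a+1/8$. Since $\Pr(a\in H)=1/r$,
\begin{equation}\label{eq:test}
 \E\,\frac1s\sum_{a\in H}h_a\le\bar h+\frac18,\qquad\text{where }\bar h=\E\,\frac1{sr}\sum_{a\in U}h_a .
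\end{equation}

For OVA, take $h_a=\ell(-\tilde g_a(x))$. Then \eqref{eq:exova} is at least $\gamma\Delta_x$, where
\[
 \Delta_x=\Bigl(\frac1s-\frac1K\Bigr)\sum_{a\in H}(1-h_a)+\frac1K\sum_{a\in U\setminus H}h_a
 =1-\frac sK-\frac1s\sum_{a\in H}h_a+\frac1K\sum_{a\in U}h_a .
\]
By \eqref{eq:test}, $\bar h\le1$ and $K<s(r+1)$, we have $\E\Delta_x\ge s(r-1)/K-1/8\ge1/8$.

For PC, take $h_a=(sr)^{-1}\sum_{b\in U}\ell(\tilde g_b-\tilde g_a)$, so that $\bar h=1/2$.
Then \eqref{eq:expc} is at least $\gamma sr\Delta_x/(K-1)\ge\gamma\Delta_x/3$, where
\[
 \Delta_x=\frac1{s^2r}\sum_{a\in H}\sum_{b\in U\setminus H}\ell(\tilde g_a-\tilde g_b)=1-\frac1s\sum_{a\in H}h_a-\frac1{2r}.
\]
Again \eqref{eq:test} gives $\E\Delta_x\ge1/8$.

In both cases $0\le\Delta_x\le2$.
The average of $\Delta_x$ over the informative points is therefore at least $1/16$ with probability at least $1/32$, and this remains true for some fixed $\theta$.
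On that event $R(\tilde g)-R_{\mathrm B}\ge\pi\gamma/48$. The choice of $B$ proves the claim.

It remains to choose the parameters.
Each $\Psi$ is a sum of two terms, and we use the construction for the larger one.

\subsection{The Term $w_0$}
For either loss, take $s=1$, $r=K$, $\gamma=1$, $\nu$ uniform and $\pi=\min\{1,w_0/768\}$.
Then $R_{\mathrm B}=0$ and $I=1$, so \eqref{eq:cond} holds.

\subsection{One-versus-All Classification}
The variable $X=|T\cap H|$ is hypergeometric, and Vandermonde's identity gives
\[
 \E\frac s{1+X}=\binom{K-2}{N-1}^{-1}\sum_{i\ge0}\binom s{i+1}\binom{K-1-s}{N-1-i}\le\frac{K-1}N .
\]
Since $p(T\cup\{a\})=(1-\gamma)N/K+\gamma(1+X)/s$, the convexity of $1/u$ gives $I\le K/N$.

If $\eta\ge Nw_0$, take $s=\lfloor K/2\rfloor\ge K/3$, $\pi=\eta/2$ and $\gamma=c\sqrt{Nw_0/\eta}$.
Then $R_{\mathrm B}\le\pi$ and $\pi\gamma^2I\le c^2Kw_0$.

If $\eta<Nw_0$, put $t=\sqrt{\eta/(Nw_0)}$, and take $s=\lceil t\lfloor K/2\rfloor\rceil\ge tK/3$, $\gamma=1$ and $\pi=c\min\{1,\sqrt{\eta Nw_0}\}$.
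Accepting exactly the labels of $H$ shows that $R_{\mathrm B}\le\pi(s-1)/(K-1)\le\pi t\le c\eta$.
Also $\pi\gamma^2I\le ctKw_0$.

In both cases \eqref{eq:cond} holds for small $c$, and $\pi\gamma\ge(c/2)\min\{1,\sqrt{\eta Nw_0}\}$.

\subsection{Pairwise Classification}
Put $V=\chi Nw_0$, $m=\min\{1,\sqrt V,(\eta V)^{1/3},K\eta\}$ and $t=m^2/V\in(0,1]$.
With $K_0=\lfloor K/3\rfloor$ and $K_1=K-K_0$, take
\[
 s=\bigl\lceil t\lfloor K_1/2\rfloor\bigr\rceil,\qquad r=\lfloor K_1/s\rfloor,\qquad \pi=1,\qquad\gamma=cm\le1/2 .
\]
Then $r\ge2$, $2tK/9\le s\le tK+1$ and $2K_1/3\le sr\le K_1$.
In particular, $sr\ge K/3$ and every label of $U$ exceeds $K_0$.

We choose $\nu$ so that it adds little risk, yet gives most candidate sets enough mass to hide $H$.
Let $\eta_0=\min\{\eta,1/N\}$ and
\[
 \nu_k=\frac1{300K}\Bigl(\eta+\eta_0N^2e^{-kN/(4K)}\,\ind{k\le K_0}\Bigr)\quad(k\ge2),
 \qquad \nu_1=1-\sum_{k\ge2}\nu_k .
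\]
The inequalities $\sum_{k\ge1}e^{-ku}\le1/u$ and $\sum_{k\ge1}ke^{-ku}\le1/u^2$ give $\nu_1\ge1/2$ and $\sum_k(k-1)\nu_k\le17\eta K/300$.

To bound $R_{\mathrm B}$, rank the labels $1,\dots,s$ first, then the remaining labels of $H$, and then all others in increasing order.
Every label $k$ has at most $2(k-1)$ predecessors, and every label of $H$ has at most $2s$.
Moreover $\gamma s/K\le c(m^3/V+m/K)\le2c\eta$.
Letting the gaps between the scores tend to infinity, we obtain, for small $c$,
\[
 R_{\mathrm B}\le\frac2{K-1}\Bigl(\sum_k(k-1)\nu_k+\gamma s\Bigr)\le3\Bigl(\frac{17}{300}+2c\Bigr)\eta\le\frac\eta2 .
\]

To bound $I$, note that $p\ge\nu/2$. If $1\in T$, then $p(T\cup\{a\})\ge1/4$.
The event $1\notin T$ has probability $\mu$.
On that event, let $\tau$ be the least element of $T\cup\{K_0+1\}$. Then
\[
 p(T\cup\{a\})\ge\frac{\eta_0N^2}{CK}\,e^{-\tau N/(4K)} .
\]
For $\tau\le K_0$, this follows from the value of $\nu_\tau$.
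For $\tau=K_0+1>K/3$, it follows from the value of $\nu_a$ and the bound $N^2e^{-N/12}\le80$.

If $\mu>0$ and $N\ge2$, then for every integer $j\ge1$,
\[
 \Pr(\tau>j\mid1\notin T)\le\Bigl(1-\frac{N-1}K\Bigr)^{j-1}\le e^{-(j-1)N/(2K)} .
\]
Thus $\tau-2$ is stochastically dominated by an exponential variable of rate $N/(2K)$, and $\E[e^{\tau N/(4K)}\mid1\notin T]\le2\sqrt e$.
For $N=1$, the same bound holds because $\tau\le K$.
Since $\mu/(N\eta_0)\le1/\chi$, we conclude that
\[
 I\le4+\frac{C\mu K}{\eta_0N^2}\lesssim\frac K{N\chi},\qquad
 \gamma^2I\lesssim c^2tKw_0\lesssim c^2sw_0 ,
\]
with constants that do not depend on $c$.
So \eqref{eq:cond} holds for small $c$, and the claim gives an error of at least $cm/96$. \qed

\section{Proof of Proposition~\ref{prop:erm}}
Here $h_k=\ell(-g_k)\in\{0,1\}$ and $\ell(g_y-g_k)=(1-h_y+h_k)/2$, so $\Loss_\PC=\Loss_\OVA/2$ and $R(g^*)=0$.
Let $\bar W_k$ be the sample average of $1-\rho\ind{k\notin Y}$.
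Since $\sum_k\bar W_k=1$, \eqref{eq:ovalinear} gives, for OVA,
\[
 \hat R(g)=1-\frac K{K-1}\sum_k\Bigl(\bar W_k-\frac1K\Bigr)h_k .
\]
The minimizer therefore has $h_1=1$, and it has $h_k=1$ whenever $\bar W_k>1/K$.
Its OVA risk is $\sum_{k\ne1}h_k/(K-1)\in[0,1]$.

For $k\ne1$, the summands of $\bar W_k$ have mean zero, variance $\rho-1=\rho(N-1)/(K-1)$, and absolute value at most $\rho$.
As $N\to\infty$, uniformly in $K>N$, the standardized threshold $K^{-1}\sqrt{n/(\rho-1)}$ tends to one.
The Berry--Esseen error is at most $C\rho/\sqrt{n(\rho-1)}\le C/(N-1)$.
Hence $\Pr(\bar W_k>1/K)$ tends to the standard normal tail at one, which exceeds $0.15$.
For large $N$ the expected OVA risk is thus at least $0.15$, so the risk is at least $1/10$ with probability at least $1/20$.
The pairwise risk is half of it.

Finally, $d=\ln2$ and $n\le K^3$.
For fixed $\delta$ this gives $D=O(K)$, $w=O(1/N)$ and $N/n\le1/N$.
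Theorem~\ref{thm:upper} with $\eta=0$ proves the second assertion. \qed

\end{document}
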